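\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\FF}{\mathbf F}
\newcommand{\1}{\mathbf 1}
\newcommand{\reward}{\mathcal R}
\newcommand{\uM}{\underline M}
\newcommand{\dd}{\mathrm d}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Dependent filtrations and the Gittins index]{The Gittins index is optimal up to sharp constants for dynamic allocation with dependent filtrations}
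\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the dynamic allocation, or `multi-armed bandit,' problem, Gittins index strategies are known to be optimal when the multi-parameter filtration has the conditional independence property (F4). We extend this theorem to filtrations without that property. The dependence among the $d$ projects is described by a convex function $f$, which is the identity under (F4). We bound the value, and the reward of every index strategy, by explicit multiples of the classical value formula. This determines the exact worst-case performance of index strategies for every $f$ and every $d$. If the indices are recomputed after each excursion, they earn at least the fraction $f'(0)$ of the value, whatever the number of projects and the discount factor. No rule that sees only the conditional laws of the individual projects can guarantee more. We also characterize the filtrations for which the index theorem holds exactly, and we treat Markov random field and correlated Gaussian priors.
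\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In the dynamic allocation problem, an investigator has $d$ `projects' and can work on only one of them in each period. The chosen project pays a random reward and reveals some information, and the others stand still. Because rewards are discounted, the investigator must weigh what a project pays now against what it may teach about later payments. When the projects are related, as with chemically similar drugs or neighboring oil fields, work on one of them also teaches something about the rest. Our subject is the cost of following the classical solution, which puts no price on this second kind of learning.

More formally, let $T_i(t)$ count the engagements of project $i$ before time $t$, and let $h_i(n)\ge0$ be the reward for its $n$th engagement. Given a discount factor $\beta\in(0,1)$ and a `retirement reward' $M\ge0$, one seeks a strategy $\tilde T=(T_1,\dots,T_d)$ and a retirement time $\eta$ that maximize the expectation of
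\begin{equation}\label{eq:reward}
\reward:=\sum_{i=1}^d\sum_{t=0}^{\eta-1}\beta^th_i(T_i(t)+1)\big(T_i(t+1)-T_i(t)\big)+M\beta^\eta .
\end{equation}
The optimal value is denoted by $\Phi$. A decision taken at position $\tilde s\in\N_0^d$ may use only the information $\F(\tilde s)$ supplied by a `multi-parameter filtration' $\FF$.

For independent Markovian projects, Gittins \cite{Gittins} showed that it is optimal to engage a project of maximal `index,' and Whittle \cite{Whittle} found a formula for the value. The Markov property was removed in \cite{VWB,Mandelbaum,EK93}; see also \cite{Weber,KM}. El Karoui and Karatzas \cite{EK97} replaced independence, in continuous time, by the condition (F4) of Cairoli and Walsh \cite{CW}. Our starting point is the discrete-time theorem of Wang \cite[Thm.~7.1]{Wang}. It states that, under (F4) and for bounded rewards, every index-type strategy is optimal and $\Phi=\widehat\Phi$. Here $\widehat\Phi$ is the explicit value of an auxiliary problem in which each project pays the running minimum of its index.

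Less is known without (F4), although index rules are used with correlated priors in practice \cite{ST}. Brown and Smith \cite{BS} bound the value from above by giving each project advance knowledge of the others. For the cost-minimizing Pandora's box problem, Gergatsouli and Tzamos \cite{GT} compare an updated index rule with the best policy that inspects in a fixed order. For finite-stage search, Vu, Choi, Ravindran and Fu \cite{Vu} show that no rule using only the separate laws of the candidates is always optimal, and they bound the regret of the recomputed index by the changes that observations cause in untouched candidates. The idea of obtaining guarantees free of $d$ by limiting the dependence between one coordinate and all the others appears in work on auctions and prophet inequalities for Markov random fields \cite{CO,LPS}.

In this work we measure the failure of (F4) by a convex function $f\colon[0,1]\to[0,1]$, called a `profile,' which is modeled on the trade-off functions of \cite{DRS}. Every filtration has the profile $f\equiv0$, larger profiles mean weaker dependence, and (F4) gives $f(x)=x$. Put $g(y):=1-f(1-y)$ and
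\begin{equation}\label{eq:constants}
c_d:=d\,f(1/d),\qquad C_d:=1+d\max_{0\le y\le1/d}\big(g(y)-y\big),\qquad \kappa:=\int_0^1\frac{f(x)}x\,\dd x .
\end{equation}
Our main result is Theorem \ref{thm:main}. With its converses in Section \ref{s:sharp}, it makes the following contributions.
\begin{enumerate}
\item Every index policy satisfies
$$c_d\,\widehat\Phi\ \le\ \E[\reward\mid\F(\tilde0)]\ \le\ \Phi\ \le\ C_d\,\widehat\Phi .$$
For $f(x)=x$ both constants equal $1$, and we recover Wang's theorem without its boundedness assumption. For every $f$ and every $d\ge2$, the worst-case fraction of the value earned by an index policy is exactly $c_d/C_d$.
\item If ties are broken in a fixed order, $c_d$ may be replaced by $\kappa$, which does not depend on $d$ and is positive unless $f\equiv0$.
\item If the profile is valid at every position and the indices are recomputed after each excursion, at least $f'(0)\Phi$ is earned. For every $f$, this is the best guarantee, uniform in $d$, available to any rule that sees only the conditional laws of the individual projects. In this minimax sense the Gittins index remains optimal without (F4).
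\item The exact index theorem holds for all bounded rewards if and only if the filtration has the profile $f(x)=x$. This condition is strictly weaker than (F4).
\end{enumerate}
The proofs build on the `prevailing charge' argument of \cite{VWB,Mandelbaum,Weber}. We regard the other projects as imposing a random extra discount on project $i$. The profile lets us enclose this discount between two sequences adapted to project $i$ alone, to which the one-project theory applies.

As an application, suppose that the projects have unknown parameters whose prior has odds ratios at most $\lambda>1$ between any one parameter and all the others. Markov random fields of bounded weighted degree are examples. For the corresponding profile, the worst-case fractions of the value, over all $d$ and $\beta$, are exactly
\begin{equation}\label{eq:three}
\frac1{\lambda^2}\ \text{ (arbitrary ties)},\qquad
\frac{\log\lambda}{\lambda(\lambda-1)}\ \text{ (fixed order)},\qquad
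\frac1\lambda\ \text{ (recomputed indices)}.
\end{equation}
For bounded rewards and a Gaussian prior with multiple correlations at most $\rho$, the same method bounds the loss by a multiple of $\rho\log(d/\rho)$.

Sections \ref{s:gittins}--\ref{s:strategies} collect what we need about Gittins indices, the allocation problem and index-type strategies. Profiles are introduced in Section \ref{s:profiles}. The main theorem is stated and proved in Section \ref{s:main}, and Section \ref{s:sharp} shows that it is sharp. Gaussian priors are treated in Section \ref{s:gauss}.

\section{Gittins index sequences}\label{s:gittins}

We begin with a single project. The results of this section are classical \cite{VWB,Mandelbaum,EK93}, and we prove them in the form in which they will be used. Let $\{\G(n)\}_{n\in\N_0}$ be a filtration, let $h(n+1)\ge0$ be $\G(n)$-measurable, and assume that
\begin{equation}\label{eq:integrable}
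\E\sum_{n=0}^\infty\beta^nh(n+1)<\infty .
\end{equation}
Stopping times may be infinite, and $\beta^\infty=0$. Relations between random variables are understood almost surely, and `increasing' and `decreasing' are meant in the weak sense.

\begin{definition}
The {\bf Gittins index} and its {\bf lower envelope} are
\begin{equation}\label{eq:index}
M(n):=\esssup_{\nu>n}\frac{\E\big[\sum_{u=n}^{\nu-1}\beta^uh(u+1)\mid\G(n)\big]}{\E[\beta^n-\beta^\nu\mid\G(n)]},
\qquad \uM(n):=\min_{u\le n}M(u),
\end{equation}
where $\nu$ ranges over stopping times. By \eqref{eq:integrable}, each $M(n)$ is integrable.
\end{definition}

\begin{lemma}\label{lem:attain}
The supremum in \eqref{eq:index} is attained at $\varepsilon(n):=\inf\{u>n\colon M(u)\le M(n)\}$.
\end{lemma}

The proof is in the Appendix. Call $n$ a {\bf record time} if $M(n)=\uM(n)$. The `excursions' $\{n,\dots,\varepsilon(n)-1\}$ that begin at record times partition $\N_0$, and $\uM$ is constant on each of them. A random sequence $w$ is {\bf flat} if it is constant on each excursion. Equivalently, $w(n)=w(\ell(n))$, where $\ell(n)$ is the last record time not exceeding $n$. We write
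$$\langle w\rangle:=(1-\beta)\sum_{n=0}^\infty\beta^nw(n)\uM(n).$$

\begin{lemma}\label{lem:charge}
Let $w$ be adapted, with values in $[0,1]$. If $w$ is decreasing, then
\begin{equation}\label{eq:charge}
\E\Big[\sum_n\beta^nw(n)h(n+1)\Bigm|\G(0)\Big]\le\E[\langle w\rangle\mid\G(0)].
\end{equation}
If $w$ is flat, whether decreasing or not, the two sides are equal.
\end{lemma}
\begin{proof}
Let $A_n\in\G(n)$ be the event that $n$ is a record time. If $\nu$ is a stopping time with $n<\nu\le\varepsilon(n)$, then \eqref{eq:index} gives
\begin{equation}\label{eq:one-exc}
\1_{A_n}\E\Big[\sum_{u=n}^{\nu-1}\beta^uh(u+1)\Bigm|\G(n)\Big]
\le\1_{A_n}\E\Big[(1-\beta)\sum_{u=n}^{\nu-1}\beta^u\uM(u)\Bigm|\G(n)\Big],
\end{equation}
with equality for $\nu=\varepsilon(n)$. For flat $w$, multiply this equality by $w(n)$, condition on $\G(0)$ and sum over $n$.

If $w(n)=\1\{n<\nu'\}$ for a stopping time $\nu'$, do the same with \eqref{eq:one-exc} for $\nu=\varepsilon(n)\wedge(\nu'\vee(n+1))$. A general decreasing $w$ is a mixture of such sequences, since $w(n)=\int_0^1\1\{w(n)>x\}\,\dd x$.
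\end{proof}

\section{The dynamic allocation problem}\label{s:dap}

We use the formulation of \cite{Mandelbaum,Wang}. Let $d\ge2$, and let $\FF=\{\F(\tilde s)\}_{\tilde s\in\N_0^d}$ be a family of $\sigma$-algebras on a complete probability space, increasing in each coordinate, such that $\F(\tilde0)$ contains the null sets. Write $\tilde e_i$ for the $i$th unit vector, $|\tilde s|:=\sum_is_i$ and $\E_0:=\E[\,\cdot\mid\F(\tilde0)]$. An infinite coordinate denotes the join over that coordinate. The `small' and `large' filtrations $\FF_i$ and $\FF^i$ of project $i$ are given by
$$\F_i(n):=\F(n\tilde e_i),\qquad \F^i(n):=\bigvee_{\tilde r\colon r_i=n}\F(\tilde r).$$
The reward $h_i(n+1)\ge0$ is $\F_i(n)$-measurable, and each $h_i$ satisfies \eqref{eq:integrable}. The objects $M_i$, $\uM_i$, $\ell_i$, $\langle\cdot\rangle_i$, and flatness for project $i$, are those of Section \ref{s:gittins} for the filtration $\FF_i$.

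\begin{definition}
An {\bf allocation strategy} is a random path $\tilde T$ with $\tilde T(0)=\tilde0$ and $\tilde T(t+1)=\tilde T(t)+\tilde e_{I(t)}$, such that $\{\tilde T(t)=\tilde r,\ I(t)=i\}\in\F(\tilde r)$ for all $t,\tilde r,i$. A {\bf policy} is a strategy together with a time $\eta\in\N_0\cup\{\infty\}$ such that $\{\tilde T(t)=\tilde r,\ \eta\le t\}\in\F(\tilde r)$ for all $t,\tilde r$. The {\bf value} is $\Phi:=\esssup\E_0\reward$, taken over all policies.
\end{definition}

Starting at the origin is no restriction. To start at $\tilde s$, use the shifted filtration $\F(\tilde s+\cdot)$ and the rewards $h_i(s_i+\cdot)$.

Given a policy, let $t_i(n)$ be the time of the $(n+1)$th engagement of project $i$, with $t_i(n)=\infty$ if it does not take place before retirement. The {\bf delay factor}
$$D_i(n):=\beta^{t_i(n)-n}\in[0,1]$$
is decreasing in $n$. It is $\F^i(n)$-measurable, because $\{t_i(n)=t\}$ is the union of the events $\{\tilde T(t)=\tilde r,\ I(t)=i,\ \eta>t\}$ over all $\tilde r$ with $r_i=n$. In this notation,
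$$\reward=\sum_{i=1}^d\reward_i+M\beta^\eta,\qquad \reward_i:=\sum_n\beta^nD_i(n)h_i(n+1).$$

\subsection*{The problem with decreasing rewards}
For $m\ge0$ and $t\in\N_0$, set
$$\sigma_i(m):=\#\{n\colon\uM_i(n)>m\},\qquad \tau(m):=\sum_i\sigma_i(m),\qquad N(t):=\inf\{m\ge0\colon\tau(m)\le t\}.$$
The functions $\sigma_i$ are decreasing and right-continuous, so $N(t)>m$ if and only if $\tau(m)>t$. In particular, $\uM_i(n)\le N(n)$. The value formula of \cite{EK93,Wang} is
\begin{equation}\label{eq:hat}
\widehat\Phi:=M+\E_0\int_M^\infty\big(1-\beta^{\tau(m)}\big)\,\dd m=(1-\beta)\,\E_0\sum_{t=0}^\infty\beta^t\big(M\vee N(t)\big).
\end{equation}

\begin{lemma}[cf.\ {\cite[Thm.~4.1]{Wang}}]\label{lem:decr}
Every policy satisfies $\E_0\big[\sum_i\langle D_i\rangle_i+M\beta^\eta\big]\le\widehat\Phi$.
\end{lemma}
\begin{proof}
Let $v(t):=\uM_{I(t)}(T_{I(t)}(t))$ for $t<\eta$, and $v(t):=M$ for $t\ge\eta$. The expression in brackets equals
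$$(1-\beta)\sum_t\beta^tv(t)\le M+\int_M^\infty(1-\beta)\sum_t\beta^t\1\{v(t)>m\}\,\dd m .$$
At most $\tau(m)$ values of $t$ contribute to the integrand, which is therefore at most $1-\beta^{\tau(m)}$.
\end{proof}

This argument is pathwise. It applies to any $d$ decreasing non-negative sequences in place of the $\uM_i$.

\section{Index-type strategies}\label{s:strategies}

We distinguish three ways of following the index. Under (F4) they earn the same expected reward, but in general they do not.

\begin{definition}
A strategy is of {\bf index type} if $I(t)$ maximizes $M_i(T_i(t))$ over $i$ for every $t$. An {\bf index policy} follows such a strategy and retires at time $\tau(M)$. The {\bf priority policy} is the index policy that breaks ties in favor of the smallest label.
\end{definition}

Order the pairs in $[0,\infty)\times\{1,\dots,d\}$ by declaring $(v,j)\succ(u,i)$ if $v>u$, or if $v=u$ and $j<i$. The {\bf rank} of the $(n+1)$th engagement of project $j$ is $(\uM_j(n),j)$. For $u>0$, the number of engagements of projects other than $i$ whose rank exceeds $(u,i)$ is
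$$\tau_i(u):=\sum_{j<i}\sigma_j(u-)+\sum_{j>i}\sigma_j(u).$$
The next lemma contains the facts about synchronization and excursions that we need; compare \cite{KM} and \cite[Sect.~5]{Wang}.

\begin{lemma}\label{lem:index}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item An index-type strategy satisfies $\uM_{I(t)}(T_{I(t)}(t))=\max_j\uM_j(T_j(t))=N(t)$. In particular, $\tau(M)$ is an admissible retirement time.
\item For an index policy, $D_i$ is flat and vanishes wherever $\uM_i\le M$. Moreover,
\begin{equation}\label{eq:Sigma}
\sum_i\langle D_i\rangle_i=\Sigma:=(1-\beta)\sum_t\beta^tN(t)\1\{N(t)>M\},\qquad \widehat\Phi=\E_0\big[\Sigma+M\beta^{\tau(M)}\big].
\end{equation}
\item For the priority strategy and $u>0$, we have $(N(t),I(t))\succ(u,i)$ exactly when $t<\sigma_i(u)+\tau_i(u)$. The priority policy has $D_i(n)=\beta^{\tau_i(\uM_i(n))}$ on $\{\uM_i(n)>M\}$.
\end{enumerate}
\end{lemma}
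\begin{proof}
We show by induction that, at each time, the engaged project has a maximal envelope and every other project is at a record time. This is clear at time $0$. Suppose it holds at time $t$, with $I(t)=i$. If $T_i(t+1)$ is a record time, then at time $t+1$ all indices equal their envelopes, and the claim follows. Otherwise no envelope has changed, and the index of project $i$ strictly exceeds its envelope, hence all other indices. Then $I(t+1)=i$, and the claim follows again.

Consequently, as long as $T_j(t)<\sigma_j(m)$ for some $j$, one such project is engaged. The envelope of the engaged project therefore exceeds $m$ exactly when $t<\tau(m)$, which proves (a). The induction also shows that an excursion, once begun, is never interrupted. Retirement cannot interrupt it, because $N$ is constant while it lasts. Thus $D_i$ is flat, and the rest of (b) follows from (a) and \eqref{eq:hat}.

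For the priority strategy, the same induction shows that the available engagement of highest rank is always chosen. Hence the engagements of rank exceeding $(u,i)$ fill the first $\sigma_i(u)+\tau_i(u)$ periods, and those of rank $(u,i)$ come next. This gives $t_i(n)=n+\tau_i(u)$ when $u=\uM_i(n)>M$.
\end{proof}

Note that $\E\Sigma\le\sum_i\E\langle1\rangle_i<\infty$, by Lemma \ref{lem:charge} and \eqref{eq:integrable}.

\subsection*{Recomputed indices}
The index $M_i$ disregards what the other projects have revealed. Let $\Gamma_i(\tilde r)$ be the Gittins index at time $0$ of the rewards $h_i(r_i+\cdot)$ in the filtration $\{\F(\tilde r+n\tilde e_i)\}_{n\in\N_0}$. The index of the same problem at time $n$ is $\Gamma_i(\tilde r+n\tilde e_i)$. The following is a version of the `forwards induction' of \cite{Gittins}.

\begin{definition}
An {\bf updated index policy} proceeds in stages. Suppose a stage is due to begin at position $\tilde r$. If $\max_i\Gamma_i(\tilde r)\le M$, the policy retires. Otherwise it makes an $\F(\tilde r)$-measurable choice of a project $i$ that maximizes $\Gamma_i(\tilde r)$, and engages it $\inf\{n\ge1\colon\Gamma_i(\tilde r+n\tilde e_i)\le\Gamma_i(\tilde r)\}$ times.
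\end{definition}

\section{Profiles of multi-parameter filtrations}\label{s:profiles}

The condition of \cite{CW} can be written as
\begin{equation}\label{eq:F4}\tag{F4}
\E[D\mid\F(\tilde s)]=\E[D\mid\F(\tilde s\wedge\tilde q)]\quad\text{for all $\tilde s,\tilde q$ and all bounded $\F(\tilde q)$-measurable $D$.}
\end{equation}
It implies that the future of one project carries no further information about the others. We now allow it to carry a limited amount.

\begin{definition}
A {\bf profile} is a continuous convex function $f$ on $[0,1]$, with $0\le f(x)\le x$, such that $g(y):=1-f(1-y)$ satisfies
\begin{equation}\label{eq:sym}
f(x)\le y\iff x\le g(y),\qquad x,y\in[0,1].
\end{equation}
\end{definition}

Up to a reflection, these are the symmetric trade-off functions of \cite{DRS}. The functions $f$ and $g$ are increasing, and $g$ is concave. The function $\phi(x):=f(x)/x$, with $\phi(0):=f'(0)$, is also increasing.

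\begin{definition}
Consider the following condition on a position $\tilde r$ and a project $i$: for every $\F^i(r_i)$-measurable $D$ with values in $[0,1]$, there is an $\F(\tilde r)$-measurable $\zeta$ with values in $[0,1]$ such that
\begin{equation}\label{eq:profile}
f(\zeta)\le\E[D\mid\F(\tilde r+\infty\tilde e_i)]\le\zeta .
\end{equation}
We say that $\FF$ {\bf has profile $f$} if this holds for all $i$ and all positions $\tilde r=n\tilde e_i$. We say that $\FF$ {\bf has profile $f$ everywhere} if it holds for all $i$ and all $\tilde r$.
\end{definition}

Informally, if an event concerning the other projects has probability $x$ under one possible future of project $i$, then it has probability at least $f(x)$ under any other. Taking $\zeta=1$ shows that every filtration has profile $0$ everywhere. If $\FF$ has profile $f$ everywhere, then each of its shifts has profile $f$.

Having the identity profile $f(x)=x$ means that $\F^i(n)$ and $\F_i(\infty)$ are conditionally independent given $\F_i(n)$. This is hypothesis (H) of \cite{BY} for the pair $\FF_i\subseteq\FF^i$; it is derived from \eqref{eq:F4} in \cite[Prop.~6.2]{Wang}.

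\begin{proposition}\label{prop:F4}
Condition \eqref{eq:F4} holds if and only if $\FF$ has the identity profile everywhere.
\end{proposition}

The proof is in the Appendix. The word `everywhere' cannot be omitted. Take two independent projects, and add an independent coin toss to $\F(\tilde s)$ whenever $\tilde s\ge(1,2)$ or $\tilde s\ge(2,1)$. This filtration has the identity profile, but \eqref{eq:F4} fails for $\tilde s=(1,2)$ and $\tilde q=(2,1)$.

Our other examples are {\bf Bayesian models}. There, project $i$ has a parameter $\theta_i$ and a noise variable $W_i$, where $W_1,\dots,W_d$ and the vector $\theta$ are independent. Its observations generate a filtration $\G_i(n)\subseteq\sigma(\theta_i,W_i)$ with $\G_i(0)$ trivial, and $\F(\tilde s)$ is the completion of $\bigvee_i\G_i(s_i)$. We write $\theta_{-i}$ for $\theta$ with its $i$th coordinate removed.

\begin{example}[Bounded odds ratios]\label{ex:odds}
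Let the $\theta_i$ take values in compact metric spaces, and let $\theta$ have a positive continuous density $\Psi$ with respect to a product probability measure. Suppose that, for each $i$,
\begin{equation}\label{eq:odds}
\Psi(a,b)\,\Psi(a',b')\le\lambda\,\Psi(a,b')\,\Psi(a',b)
\end{equation}
for all values $a,a'$ of $\theta_i$ and $b,b'$ of $\theta_{-i}$. We show in the Appendix that $\FF$ has everywhere the profile
$$f_\lambda(x):=\frac{x}{x+\lambda(1-x)}.$$
For instance, if $\theta_i\in[0,1]$ and $\Psi\propto\exp(\sum_{i<j}a_{ij}\theta_i\theta_j)$ with $a_{ij}=a_{ji}$, one may take $\log\lambda=\max_i\sum_{j\ne i}|a_{ij}|$. For $\lambda>1$ we have $f_\lambda'(0)=1/\lambda$ and $\kappa=(\log\lambda)/(\lambda-1)$. Also $c_d\ge1/\lambda$ and $C_d\le\lambda$, with equality in the limit $d\to\infty$.
\end{example}

\begin{example}[A common factor]
Suppose that each $\theta_i$, independently with probability $\delta$, equals a common variable $\Theta$, and is otherwise an independent copy of $\Theta$. Given $\theta_i$, the law of $\theta_{-i}$ is a mixture in which its unconditional law has weight $1-\delta$. For $\F^i(n)$-measurable $D$, it follows that $\E[D\mid\theta_i,W_i]$ lies between $(1-\delta)z$ and $\zeta:=(1-\delta)z+\delta$ for some $\F_i(n)$-measurable $z\in[0,1]$. Hence $\FF$ has the profile $(x-\delta)^+$, for which $c_d=(1-d\delta)^+$, $C_d=1+d\delta$ and $\kappa=1-\delta+\delta\log\delta$.
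\end{example}

\section{Optimality beyond the (F4) setting}\label{s:main}

We can now state the main theorem. Its constants, defined in \eqref{eq:constants}, do not depend on $\beta$, on $M$ or on the rewards.

\begin{theorem}\label{thm:main}
Let $\FF$ be a multi-parameter filtration with profile $f$, and let the rewards be non-negative and satisfy \eqref{eq:integrable}.
\begin{enumerate}[label=(\alph*)]
\item Every index policy satisfies
$$c_d\,\widehat\Phi\le\E_0\reward\le\Phi\le C_d\,\widehat\Phi .$$
\item The priority policy also satisfies $\E_0\reward\ge\kappa\,\widehat\Phi$.
\item If $\FF$ has profile $f$ everywhere, every updated index policy satisfies $\E_0\reward\ge f'(0)\,\Phi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under \eqref{eq:F4}, every shift of $\FF$ has the identity profile, and $c_d=C_d=1$. Part (a) then says that, from any starting position, $\Phi=\widehat\Phi$ and all index policies are optimal. Together with Lemma \ref{lem:index}(a), this is \cite[Thm.~7.1]{Wang}.
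\end{remark}

Write $z_i(n):=\E[D_i(n)\mid\F_i(\infty)]$. Since $h_i$ and $\uM_i$ are $\F_i(\infty)$-measurable, $D_i$ and $z_i$ are interchangeable in $\E_0\reward_i$ and in $\E_0\langle D_iw\rangle_i$, for any bounded $\F_i(\infty)$-measurable sequence $w$. The theorem will follow from four facts.
\begin{enumerate}[label=(T\arabic*),ref=T\arabic*]\itemsep1mm
\item\label{t1} For every decreasing $\FF^i$-adapted sequence $D_i$ with values in $[0,1]$, whether or not it comes from a policy, $\E_0\reward_i\le\E_0\langle g(z_i)\rangle_i$.
\item\label{t2} Fix an index policy. If $y_i$ is a flat $\FF_i$-adapted sequence with values in $[0,1]$ and $f(y_i)\le z_i$, then $\E_0\reward_i\ge\E_0\langle f(z_i\vee y_i)\rangle_i$.
\item\label{t3} For the priority policy, there are sequences $y_i$ as in \eqref{t2} such that $\sum_i\E_0\langle D_i\,\phi(y_i)\rangle_i\ge\kappa\,\E_0\Sigma$.
\item\label{t4} Let $M^i$ be the Gittins index of project $i$ in the large filtration $\FF^i$. If $\FF$ has profile $f$ everywhere, then $\Gamma_i(\tilde r)\ge f'(0)M^i(r_i)$ for all $i$ and $\tilde r$.
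\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) There are $a\ge0$ and $b\ge1$ such that $g(y)\le a+by$ on $[0,1]$ and $da+b=C_d$. Indeed, if the concave function $g(y)-y$ attains its maximum over $[0,1]$ within $[0,1/d]$, let $a$ be that maximum and let $b=1$. Otherwise $g(y)-y$ increases on $[0,1/d]$, so that $C_d=d\,g(1/d)$, and a supporting line of $g$ at $1/d$ has the required properties. By \eqref{t1}, any policy satisfies
$$\E_0\reward\le a\sum_i\E_0\langle1\rangle_i+b\,\E_0\Big[\sum_i\langle D_i\rangle_i+M\beta^\eta\Big]\le(da+b)\widehat\Phi .$$
Here Lemma \ref{lem:decr} was applied to the given policy and to the $d$ policies that engage one project forever. Thus $\Phi\le C_d\widehat\Phi$.

Next let $b'x-a'$ be a supporting line of $f$ at $1/d$, so that $a'\ge0$ and $b'-da'=c_d$. For an index policy, $f(z_i)\ge b'z_i-a'\1\{\uM_i>M\}$, because $z_i$ vanishes wherever $\uM_i\le M$. Also $\langle\1\{\uM_i>M\}\rangle_i\le\Sigma$, because $\uM_i(n)\le N(n)$. Now \eqref{t2} with $y_i=0$ and \eqref{eq:Sigma} give
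$$\sum_i\E_0\reward_i\ge(b'-da')\,\E_0\Sigma=c_d\,\E_0\Sigma .$$
Adding $\E_0[M\beta^{\tau(M)}]$ and using $c_d\le1$ completes the proof of (a).

(b) We have $f(z_i\vee y_i)=(z_i\vee y_i)\,\phi(z_i\vee y_i)\ge z_i\,\phi(y_i)$. Hence \eqref{t2} and \eqref{t3} give $\sum_i\E_0\reward_i\ge\kappa\,\E_0\Sigma$. Since $\kappa\le1$, we conclude as in (a).

(c) Define $\sigma_i^*$, $\tau^*$ and $N^*$ as in Section \ref{s:dap}, with $M^i$ in place of $M_i$. The delay factors of any policy are decreasing and $\FF^i$-adapted. Lemma \ref{lem:charge} in the filtrations $\FF^i$, followed by Lemma \ref{lem:decr} for the envelopes of the $M^i$, gives
\begin{equation}\label{eq:clair}
\Phi\le(1-\beta)\,\E_0\sum_t\beta^t\big(M\vee N^*(t)\big).
\end{equation}
This is a `clairvoyant' bound in the spirit of \cite{BS}.

Fix an updated index policy. For $t<\eta$, let $\Gamma(t)$ be the maximal updated index at the start of the stage containing $t$. For $t\ge\eta$, let $\Gamma(t):=M$. The event that a stage starts at $\tilde r$ with project $i$ lies in $\F(\tilde r)$. Applying Lemma \ref{lem:attain} on each of these events and summing, we get
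\begin{equation}\label{eq:stages}
\E_0\reward=(1-\beta)\,\E_0\sum_t\beta^t\,\Gamma(t).
\end{equation}
Now fix $t$ and argue pathwise. Let $\tilde r$ be the position at which the current stage began, or at which the policy retired if $t\ge\eta$. In both cases $|\tilde r|\le t$ and $\Gamma(t)=M\vee\max_i\Gamma_i(\tilde r)$. For $m:=\max_iM^i(r_i)$ we have $\sigma_i^*(m)\le r_i$ for all $i$. Hence $\tau^*(m)\le t$, that is, $N^*(t)\le m$. By \eqref{t4},
$$\Gamma(t)\ge M\vee f'(0)m\ge f'(0)\big(M\vee N^*(t)\big).$$
Comparing \eqref{eq:stages} with \eqref{eq:clair} proves (c).
\end{proof}

We turn to the four facts. In the first two proofs, $\zeta(n)$ is an $\F_i(n)$-measurable variable with $f(\zeta(n))\le z_i(n)\le\zeta(n)$, supplied by \eqref{eq:profile}.

\begin{proof}[Proof of \eqref{t1}]
The sequence $w(n):=\min_{k\le n}\zeta(k)$ is decreasing and $\FF_i$-adapted. Since $z_i$ is decreasing, $z_i\le w$. By \eqref{eq:sym}, $w\le\zeta\le g(z_i)$. Lemma \ref{lem:charge} gives
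\[\E_0\reward_i\le\E_0\sum_n\beta^nw(n)h_i(n+1)\le\E_0\langle w\rangle_i\le\E_0\langle g(z_i)\rangle_i.\qedhere\]
\end{proof}

\begin{proof}[Proof of \eqref{t2}]
The sequence $D_i$ is flat and $\ell_i$ is $\F_i(\infty)$-measurable, so $z_i$ is flat. Therefore $f(\zeta(\ell_i(n)))\le z_i(n)\le\zeta(\ell_i(n))$. The sequence
$$w(n):=f\big(\zeta(\ell_i(n))\vee y_i(n)\big)$$
is flat and $\FF_i$-adapted, and it satisfies $f(z_i\vee y_i)\le w\le z_i$. The equality in Lemma \ref{lem:charge} gives
\[\E_0\reward_i\ge\E_0\sum_n\beta^nw(n)h_i(n+1)=\E_0\langle w\rangle_i\ge\E_0\langle f(z_i\vee y_i)\rangle_i.\qedhere\]
\end{proof}

\begin{proof}[Proof of \eqref{t3}]
Let $Q_0$ and $Q_i$ be regular conditional distributions of the array $(\uM_j(n))_{j,n}$ given $\F(\tilde0)$ and $\F_i(\infty)$, respectively. We write $Q[\,\cdot\,]$ for the integral of a Borel function of this array. For the priority strategy, $N(t)$ and $I(t)$ are such functions. Set
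$$x_i(u):=Q_0\big[\beta^{\tau_i(u)}\big],\qquad u>0,$$
and let $y_i(n):=x_i(\uM_i(n))$ if $\uM_i(n)>M$, and $y_i(n):=0$ otherwise. This sequence is flat and $\FF_i$-adapted.

We first check that $f(y_i)\le z_i$. For positive rationals $p,q$, the variable
$$\psi_{p,q}:=\beta^{\sum_{j<i}\sigma_j(p)+\sum_{j>i}\sigma_j(q)}$$
is $\F^i(0)$-measurable. By \eqref{eq:profile}, $f(\zeta)\le Q_i[\psi_{p,q}]\le\zeta$ for some $\F(\tilde0)$-measurable $\zeta$. Taking $\E_0$ shows that $Q_0[\psi_{p,q}]\le\zeta$. Outside a single null set, we therefore have $Q_i[\psi_{p,q}]\ge f(Q_0[\psi_{p,q}])$ for all $p,q$. Letting $p\uparrow u$ strictly and $q\downarrow u$ gives
$$Q_i\big[\beta^{\tau_i(u)}\big]\ge f(x_i(u))\qquad\text{for all }u>0\text{ simultaneously.}$$
Substitute the $\F_i(\infty)$-measurable value $u=\uM_i(n)$. On $\{\uM_i(n)>M\}$ the left-hand side becomes $z_i(n)$, by Lemma \ref{lem:index}(c). Thus $f(y_i)\le z_i$.

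Next define an $\F(\tilde0)$-measurable probability measure on ranks by
$$\pi(A):=(1-\beta)\sum_t\beta^t\,Q_0\big((N(t),I(t))\in A\big).$$
By Lemma \ref{lem:index}(a),
\begin{equation}\label{eq:pi}
\sum_i\E_0\langle D_i\,\phi(y_i)\rangle_i=\int_{\{u>M\}}u\,\phi(x_i(u))\,\dd\pi(u,i),\qquad
\E_0\Sigma=\int_{\{u>M\}}u\,\dd\pi(u,i).
\end{equation}
From now on we fix a realization of $Q_0$. Let $F(u,i):=\pi\{(v,j)\colon(v,j)\preceq(u,i)\}$. For $u>0$, Lemma \ref{lem:index}(c) gives
\begin{equation}\label{eq:Fx}
F(u,i)=Q_0\big[\beta^{\sigma_i(u)+\tau_i(u)}\big]\le x_i(u).
\end{equation}
For $x\in[0,1]$ we have $\pi\{F\le x\}\le x$, since the set $\{F\le x\}$ has a countable cofinal subset. The sets $\{F>x\}$ and $\{u>m\}$ are upper sets of a total order, so one of them contains the other. Consequently,
$$\pi\{F>x,\ u>m\}\ge(1-x)\wedge\pi\{u>m\}\ge(1-x)\,\pi\{u>m\}.$$
In other words, conditionally on $\{u>m\}$, the variable $F$ stochastically dominates a uniform variable. As $\phi$ is increasing, \eqref{eq:Fx} yields
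$$\int_{\{u>m\}}\phi(x_i(u))\,\dd\pi(u,i)\ge\pi\{u>m\}\int_0^1\phi(x)\,\dd x=\kappa\,\pi\{u>m\},\qquad m\ge0 .$$
Replace $m$ by $m\vee M$, integrate over $m\in(0,\infty)$, and use \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of \eqref{t4}]
We may assume that $a:=f'(0)>0$. The shift $\F(\tilde r+\cdot)$ has profile $f$, and its $i$th large filtration is $\F^i(r_i+\cdot)$. It is therefore enough to prove $M_i(0)\ge aM^i(0)$ for a filtration with profile $f$.

Let $A:=\{M_i(0)<aM^i(0)\}\in\F^i(0)$, and let $\nu\ge1$ be an $\FF^i$-stopping time that attains $M^i(0)$. Apply \eqref{t1} to $D_i(n):=\1_A\1\{n<\nu\}$. Since $f(x)\ge ax$, \eqref{eq:sym} gives $g(y)\le y/a$. Hence
$$a\,\E\big[\1_AM^i(0)(1-\beta^\nu)\big]=a\,\E\reward_i\le\E\langle D_i\rangle_i\le\E\big[\1_AM_i(0)(1-\beta^\nu)\big].$$
These expectations are finite, so $\P(A)=0$.
\end{proof}

\section{Sharpness of the constants}\label{s:sharp}

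We first show that the identity profile is the right hypothesis for the exact theorem.

\begin{theorem}\label{thm:converse}
Fix $\FF$, $\beta$ and $M$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\FF$ has the identity profile;
\item $\Phi=\widehat\Phi$ for all bounded positive rewards;
\item every index policy is optimal, for all bounded positive rewards.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} shows that (a) implies (b) and (c). Suppose that (a) fails. By approximation in $L^1$, there are $i$, $\tilde r$ and $B\in\F(\tilde r)$ such that $\P(B\mid\F_i(\infty))$ is not $\F_i(r_i)$-measurable. Then
$$\xi:=\P(B\mid\F_i(k+1))-\P(B\mid\F_i(k))$$
is non-zero for some $k\ge r_i$, and $\E[\1_B\xi]=\E\xi^2>0$. Increasing $r_i$, we may assume that $r_i=k$. Since rewards can be rescaled, we may also assume that $M<1$. Let all rewards equal $1-\beta$, except for
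$$h_i(k+1):=(1-\beta)^2,\qquad h_i(k+2):=(1-\beta)(2+\xi).$$
For $n\le k$ and any $\FF_i$-stopping time $\nu>n$,
$$\sum_{u=n}^{\nu-1}\beta^u\big(h_i(u+1)-(1-\beta)\big)\le(1-\beta)\beta^{k+1}\xi\,\1\{\nu>k\},$$
with equality for $\nu=\infty$. The right-hand side has mean zero given $\F_i(n)$. Thus all indices equal $1$, apart from $M_i(k+1)=2+\xi\ge1$, and so $\widehat\Phi=1$.

For $A\in\F(\tilde r)$, move to $\tilde r$ along a fixed path, engage project $i$ twice more if $A$ occurs, and then engage another project forever. This is an index policy, and its reward is $1+(1-\beta)\beta^{|\tilde r|+1}\xi\1_A$. The choice $A=B$ contradicts (b). Comparing it with $A=\varnothing$ contradicts (c).
\end{proof}

For the next theorem, consider models in which $\FF$ is generated by finitely many finite-valued observations from each project. A {\bf local rule} prescribes a policy, possibly randomized, in every such model. Its decisions may depend on $\beta$, $M$, the reward functions and the observations made so far, and on the conditional law of each single project at each position visited so far. It has no other access to the joint law. The updated index policy with ties broken by label is a local rule.

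\begin{theorem}\label{thm:sharp}
In each of the following statements the rewards are bounded and $\F(\tilde0)$ is trivial.
\begin{enumerate}[label=(\alph*)]
\item For every profile $f$ and every $d\ge2$, there is a sequence of problems with $d$ projects and profile $f$, and of index policies, along which $\widehat\Phi\to1$, $\E\reward\to c_d$ and $\Phi\to C_d$.
\item For every $\lambda>1$, there is a sequence of models as in Example \ref{ex:odds} along which $\widehat\Phi\to1$, $\Phi\to\lambda$, and the priority policy has $\E\reward\to(\log\lambda)/(\lambda-1)$.
\item For every profile $f$, every local rule and every $c>f'(0)$, there is a model with profile $f$ everywhere in which the rule has $\E\reward<c\,\Phi$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:main}, this establishes the three ratios in \eqref{eq:three}.

All the examples are built from two kinds of projects. A {\bf signal} pays nothing, and its first engagement reveals a Bernoulli variable. A {\bf venture} $i\in\{1,\dots,k\}$ carries finite-valued variables $U_i\in\{0,1\}$ and $\xi_i\ge0$ with $\E[\xi_i\mid U_i]=U_i$. Its first engagement reveals $U_i$, and its $(L+1)$th engagement reveals the `prize' $\xi_i$. Its only non-zero rewards are
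$$h_i(1):=2(1-\beta),\qquad h_i(L+2):=(1-\beta)+(\beta^{-L}-1)\xi_i .$$
The $\sigma$-algebra $\F(\tilde s)$ is generated by the variables revealed at $\tilde s$. If $k\ge2$, we allow one further variable to be revealed once every venture has been engaged; it belongs to none of the small filtrations. We assume that $\max_iU_i=1$ and $L>k$, and we set $\beta:=M:=1-L^{-1/2}$ and $\xi_0:=1$. Below, $o(1)$ tends to zero as $L\to\infty$, at a rate depending only on $k$.

\begin{lemma}\label{lem:venture}
Given a policy, let $J$ be the venture that is engaged at least $L+1$ times during the first $2L$ periods, and let $J:=0$ if there is none.
\begin{enumerate}[label=(\alph*)]
\item Every policy, randomized or not, has $\E\reward\le\E\xi_J+o(1)$.
\item If $J'\in\{0,\dots,k\}$ is known after one engagement of each venture and of at most $k$ specified signals, then $\Phi\ge(1-o(1))\,\E\xi_{J'}$.
\item We have $\widehat\Phi=1+o(1)$. An index policy first engages each venture once. The ventures with $U_i=1$ are then tied, and $J$ is whichever of them it selects.
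\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\beta\to1$ and $\beta^L\to0$. A prize collected at time $t$ is worth at most $\beta^{t-L}\xi_i$. Here $t\ge L$, and $t\ge2L$ unless $i=J$. Retirement is worth at most $1$, and at most $\beta^L$ if $J\ne0$. Thus
$$\reward\le\xi_J+3k(1-\beta)+\beta^L(\xi_0+\dots+\xi_k),$$
which gives (a), because $\E\xi_i\le1$. For (b), learn $J'$, and then retire if $J'=0$ and complete venture $J'$ otherwise. This earns at least $\beta^{2k+1}(1-\beta^L)\xi_{J'}$.

For (c), every stopping time $\nu>1$ of venture $i$ satisfies
$$\sum_{u=1}^{\nu-1}\beta^{u-1}\big(h_i(u+1)-(1-\beta)\big)\le(1-\beta^L)(\xi_i-1)\1\{\nu>L\},$$
with equality for $\nu=L+2$. The event $\{\nu>L\}$ depends only on $U_i$. Hence $M_i(1)=1$ on $\{U_i=1\}$. On the same event, the choice $\nu=L+2$ in \eqref{eq:index} shows that $M_i(n)>1$ for $2\le n\le L$. On $\{U_i=0\}$ we have $\xi_i=0$, and so $M_i(1)<1$. It follows that $M_i(0)=2$. Signals have index $0$. This proves the description of index policies. Finally, $N(t)\le2$ for all $t$ and $N(t)\le1$ for $t\ge k$, so $\beta\le\widehat\Phi\le2-\beta^k$.
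\end{proof}

To verify profiles we use the set
$$\mathcal K:=\{(x,x')\in[0,1]^2\colon f(x)\le x'\le g(x)\}.$$
It is convex, contains the diagonal, and is invariant under $(x,x')\mapsto(x',x)$ and $(x,x')\mapsto(1-x,1-x')$. Suppose that on each atom of $\F(\tilde r)$ the conditional expectation in \eqref{eq:profile} takes at most two values, which form a point of $\mathcal K$. Then \eqref{eq:profile} holds, with $\zeta$ the larger value.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Take $d$ ventures with $U_i=1$ and $\xi_i=S_i/p$, where the $S_i$ are independent Bernoulli$(p)$ variables. The further variable is a pair $Z=(Z_1,Z_2)$, whose first entry gives bad advice and whose second gives good advice.

Fix $y\in(0,1/d)$. Under a reference law $\mu_0$, let $Z_1$ be uniform on $\{1,\dots,d\}$. Given $Z_1$, let $Z_2$ be its cyclic successor with probability $dy$, and $0$ otherwise. The three cells $\{Z_1=i\}$, $\{Z_2=i\}$ and $\{Z_1\ne i,\,Z_2\ne i\}$ have masses $1/d$, $y$ and $x:=1-1/d-y$. Define $\mu_i$ by rescaling $\mu_0$ on these cells so that their masses become
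$$f(1/d),\qquad g(y),\qquad g(1-1/d)-g(y).$$
These numbers sum to $1$. By the concavity of $g$,
$$f(x)=g(1)-g(1-x)\le g(1-1/d)-g(y)\le g(x).$$
So the pair of masses of each cell lies in $\mathcal K$. By complementation, the same is true of every union of cells. By convexity, $(\mu_0[D],\mu_i[D])\in\mathcal K$ for every function $D$ of $Z$ with values in $[0,1]$.

Given $S=(S_1,\dots,S_d)$, let $Z$ have law $\mu_j$ if $S=\tilde e_j$ for some $j$, and law $\mu_0$ otherwise. For fixed $S_{-i}$, the laws of $Z$ under $S_i=0$ and $S_i=1$ form one of the pairs $(\mu_0,\mu_i)$, $(\mu_j,\mu_0)$ or $(\mu_0,\mu_0)$. Since $S_{-i}$ is independent of $S_i$, convexity gives
$$\big(\E[D\mid S_i=0],\ \E[D\mid S_i=1]\big)\in\mathcal K$$
for every function $D$ of $(S_{-i},Z)$ with values in $[0,1]$. This is \eqref{eq:profile} at $n\tilde e_i$ for $n\le L$. For $n>L$ the condition is trivial, as $\F_i(n)=\F_i(\infty)$. Hence $\FF$ has profile $f$.

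Apply Lemma \ref{lem:venture} to an index policy that selects $J=Z_1$, and to $J'=Z_2$. As $p\to0$,
$$\E\xi_J=\sum_i\P(Z_1=i\mid S_i=1)\to d\,f(1/d),\qquad \E\xi_{J'}\to d\,g(y)+1-dy .$$
The supremum of the last expression over $y$ is $C_d$. Choosing $y$, then $p$, then $L$, we obtain a sequence with $\widehat\Phi\to1$, $\limsup\E\reward\le c_d$ and $\liminf\Phi\ge C_d$. Theorem \ref{thm:main} supplies the reverse inequalities.

(b) We first describe a {\bf pair of strength $\alpha>1$}. It consists of a venture with $U=1$ and $\xi=S/\P(S=1)$, and a signal $Y$. The law of $(S,Y)$ has density proportional to $\alpha^{SY}$ with respect to two independent Bernoulli$(p)$ variables. As $p\to0$, $\E[\xi\mid Y=1]\to\alpha$. Take many independent pairs, and let $J'$ be the first of their ventures whose signal equals $1$, or $0$ if there is none. By choosing $p$ small and then the number of pairs large, we can make $\E\xi_{J'}$ arbitrarily close to $\alpha$.

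Use such pairs with $\alpha=\lambda$. Independently of them, take $n$ further ventures, and give these the smallest labels $1,\dots,n$. Their parameters are $\theta_i=(U_i,S_i)$ with $S_i\le U_i$. Under a reference product measure, $U_i=1$ with probability $1/(n-i+1)$, and in that case $S_i=1$ with probability $p'$. Let $J$ be the first $i$ with $U_i=1$, which exists since $U_n=1$. The true law has density proportional to $\lambda^{-S_J}$, and $\xi_i:=S_i/\P(S_i=1\mid U_i=1)$.

As $\theta_i$ runs through $(1,0)$, $(0,0)$, $(1,1)$, the variable $S_J\in\{0,1\}$ increases, whatever the other parameters are. So for two given values of $\theta_i$, the resulting difference in $S_J$ varies by at most $1$ as $\theta_{-i}$ varies. This proves \eqref{eq:odds} for these ventures, and it is immediate for the pairs.

The priority policy selects $J$. Under the reference measure, $U_1=\dots=U_{i-1}=0$ has probability $x_i:=(n-i+1)/n$. As $p'\to0$, therefore,
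$$\P(U_i=1)\to\frac1{nx_i},\qquad \P(J=i\mid S_i=1)\to\frac{x_i/\lambda}{x_i/\lambda+1-x_i}=f_\lambda(x_i),$$
and
$$\E\xi_J=\sum_{i=1}^n\P(U_i=1)\,\P(J=i\mid S_i=1)\to\frac1n\sum_{i=1}^n\frac{f_\lambda(x_i)}{x_i}.$$
This is a Riemann sum for $\kappa$. We choose $L$ last, and conclude from Lemma \ref{lem:venture} and Theorem \ref{thm:main} as before.

(c) We may assume that $c\le1$. Choose $\alpha$ with $1/c<\alpha<1/f'(0)$, where $1/0=\infty$. Take $k$ independent pairs of strength $\alpha$, with $p$ and $k$ chosen so that $f(\alpha p)\le p$, $\alpha p\le1$ and $\E\xi_{J'}>1/c$. We hide their signals among decoys. There are $k$ ventures and $n$ groups of $k$ signals. In model $j\in\{1,\dots,n\}$, group $j$ is paired with the ventures, and the remaining signals are independent with the same marginal law. In model $0$, all projects are independent, again with the same marginal laws.

Each of these models has profile $f$ everywhere. Indeed, the conditional expectation in \eqref{eq:profile} is $\F(\tilde r)$-measurable unless project $i$ belongs to a pair in which neither $S$ nor $Y$ is revealed at $\tilde r$. In that case its two values form a convex combination of $(0,0)$, $(1,1)$, $(p_0,p_1)$ and $(1-p_0,1-p_1)$, where
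$$p_s:=\P(Y=1\mid S=s)=\P(S=1\mid Y=s).$$
Since $p_0=p\le p_1\le\alpha p$, these four points lie in $\mathcal K$.

Run the local rule in model $0$. For some $j$, it engages a signal of group $j$ during the first $2L$ periods with probability at most $2L/n$. Couple models $0$ and $j$ so that the randomization of the rule and all variables outside group $j$ agree. The rule receives identical inputs in the two models until it has engaged group $j$ or revealed a prize. Hence $J$ is the same in both, except on an event of probability at most $2L/n$.

In model $0$ the event $\{J=i\}$ is independent of $\xi_i$, so $\E\xi_J=1$. Lemma \ref{lem:venture} now gives, in model $j$,
$$\E\reward\le1+\frac{2L}{n\,\P(S=1)}+o(1),\qquad \Phi\ge(1-o(1))\,\E\xi_{J'} .$$
Taking $L$ large and then $n$ large yields $\E\reward<c\,\Phi$.
\end{proof}

\begin{remark}
These examples let $\beta$ tend to $1$, so better constants may hold for a fixed discount factor. We have proved that $\kappa$ is sharp only for the profiles $f_\lambda$, whereas $c_d$, $C_d$ and $f'(0)$ are sharp for every profile.
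\end{remark}

\section{Gaussian priors}\label{s:gauss}

Under a correlated Gaussian prior, extreme values of one parameter shift the others arbitrarily far, and the only profile may be $0$. The proofs of \eqref{t1} and \eqref{t2} still apply once those values are discarded. Recall that the multiple correlation of $\theta_i$ is its largest correlation with a linear combination of the other coordinates.

\begin{theorem}\label{thm:gauss}
Consider a Bayesian model in which $\theta$ is a non-degenerate Gaussian vector whose multiple correlations are all at most $\rho\in(0,1/2]$. Suppose that $h_i\le K(1-\beta)$ for all $i$, and that $M\le K$. Then every index policy satisfies
$$\Phi-\E\reward\le26\,K\rho\log(d/\rho).$$
\end{theorem}
\begin{proof}
We may assume that each $\theta_i$ is standard normal. Put $\delta:=\rho/d$, $R:=\sqrt{2\log(1/\delta)}$ and $\gamma:=\frac{21}4\rho R^2$. Fix $i$, and let $B:=\{|\theta_i|>R\}$, so that $\P(B)\le\delta$.

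Let $P_a$ be the law of $(\theta_j,W_j)_{j\ne i}$ given $\theta_i=a$. Under $P_a$ and $P_{a'}$, the vector $\theta_{-i}$ is Gaussian with the same covariance. For $|a|,|a'|\le R$, the Mahalanobis distance $\Delta$ between its two means satisfies
$$\Delta\le\frac{|a-a'|\rho}{\sqrt{1-\rho^2}}\le3R\rho .$$
Under $P_a$, the variable $\log(\dd P_a/\dd P_{a'})$ is normal with mean $\Delta^2/2$ and variance $\Delta^2$. Since $\Delta^2/2+\Delta R\le\gamma$, it exceeds $\gamma$ with probability at most $\delta$. As in the usual analysis of the Gaussian mechanism \cite{DR}, we obtain $P_a[\psi]\le e^\gamma P_{a'}[\psi]+\delta$ for every $\psi$ with values in $[0,1]$.

Fix a policy. Integrating out the other projects in $D_i(n)$ with respect to $P_a$ gives an $\F_i(n)$-measurable variable $z_a(n)$ that is continuous in $a$. Put
$$z(n):=z_{\theta_i}(n)=\E[D_i(n)\mid\theta_i,W_i],\qquad \zeta(n):=\sup_{|a|\le R}z_a(n).$$
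Outside $B$ we have $z\le\zeta\le e^\gamma z+\delta$. The decreasing sequence $w(n):=\min_{k\le n}\zeta(k)$ therefore satisfies $z-\1_B\le w\le e^\gamma z+\delta+\1_B$. Both $\sum_n\beta^nh_i(n+1)$ and $\langle1\rangle_i$ are at most $K$, so Lemma \ref{lem:charge} gives
$$\E\reward_i\le\E\langle w\rangle_i+K\delta\le e^\gamma\,\E\langle D_i\rangle_i+3K\delta .$$
Summing over $i$ and using Lemma \ref{lem:decr}, we get $\Phi\le e^\gamma\widehat\Phi+3K\rho$.

For an index policy $z$ is flat, so the flat sequence $w(n):=e^{-\gamma}\zeta(\ell_i(n))$ satisfies $e^{-\gamma}z-\1_B\le w\le z+\delta+\1_B$. Hence
$$\E\reward_i\ge\E\langle w\rangle_i-2K\delta\ge e^{-\gamma}\,\E\langle D_i\rangle_i-3K\delta .$$
By \eqref{eq:Sigma}, $\E\reward\ge e^{-\gamma}\widehat\Phi-3K\rho\ge e^{-2\gamma}\Phi-6K\rho$. Since $\Phi\le K$ and $d/\rho\ge4$,
\[\Phi-\E\reward\le2\gamma K+6K\rho=21K\rho\log(d/\rho)+6K\rho\le26K\rho\log(d/\rho).\qedhere\]
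\end{proof}

\appendix
\section{Proofs}

\subsection{Proofs of results in Section \ref{s:gittins}}

\begin{proof}[Proof of Lemma \ref{lem:attain}]
For $n\le k\le\infty$, let
$$Y(k):=\sum_{u=n}^{k-1}\beta^u\big(h(u+1)-(1-\beta)M(n)\big).$$
Then $\sup_k|Y(k)|$ is integrable and $Y(k)\to Y(\infty)$. Write $q_k(\nu)$ for the quotient in \eqref{eq:index} at time $k$. For $\nu>k$,
\begin{equation}\label{eq:Y}
\E[Y(\nu)-Y(k)\mid\G(k)]=\big(q_k(\nu)-M(n)\big)\,\E[\beta^k-\beta^\nu\mid\G(k)],
\end{equation}
and the last factor lies between $\beta^k(1-\beta)$ and $\beta^k$. So the Snell envelope of $Y$ equals $Y(k)$ exactly on $\{M(k)\le M(n)\}$. For a sequence with the two properties just noted, it is optimal to stop when it first meets its Snell envelope, and never to stop if it does not \cite[Ch.~VI]{Neveu}. Thus $\varepsilon(n)$ maximizes $\E[Y(\nu)\mid\G(n)]$ over $\nu>n$. By \eqref{eq:Y} with $k=n$, the maximum is $0$. Hence $q_n(\varepsilon(n))=M(n)$.
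\end{proof}

\subsection{Proofs of results in Section \ref{s:profiles}}

\begin{proof}[Proof of Proposition \ref{prop:F4}]
For the identity profile, \eqref{eq:profile} says that $\E[D\mid\F(\tilde r+\infty\tilde e_i)]$ is $\F(\tilde r)$-measurable. Assume \eqref{eq:F4}, and let $D$ be bounded and $\F(\tilde q)$-measurable, where $\tilde q\ge\tilde r$ and $q_i=r_i$. Then $\E[D\mid\F(\tilde r+n\tilde e_i)]=\E[D\mid\F(\tilde r)]$ for all $n$. Let $n\to\infty$, and note that such $D$ are dense in $L^1(\F^i(r_i))$.

Conversely, let $D$ be bounded and $\F(\tilde q)$-measurable, and suppose that $s_i>q_i$. Let $\tilde r$ be $\tilde s$ with its $i$th coordinate lowered to $q_i$. Then $D$ is $\F^i(r_i)$-measurable and $\F(\tilde r)\subseteq\F(\tilde s)\subseteq\F(\tilde r+\infty\tilde e_i)$. Hence $\E[D\mid\F(\tilde s)]=\E[D\mid\F(\tilde r)]$. Repeating this for each such coordinate gives \eqref{eq:F4}.
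\end{proof}

\begin{proof}[Proof of Example \ref{ex:odds}]
Under the probability measure $\dd Q:=\Psi(\theta)^{-1}\dd\P$, the projects are independent. Fix $\tilde r$, $i$ and $D$ as in \eqref{eq:profile}, and let $\mathcal H:=\F(\tilde r)\vee\sigma(\theta_i,W_i)$. Let $\mu$ be a regular conditional distribution of $(D,\theta_{-i})$ given $\F(\tilde r)$ under $Q$. By independence, it is also one given $\mathcal H$. Define
$$z_a:=\frac{\int v\,\Psi(a,b)\,\mu(\dd v,\dd b)}{\int\Psi(a,b)\,\mu(\dd v,\dd b)} .$$
This variable is $\F(\tilde r)$-measurable and continuous in $a$, and Bayes' formula gives $\E[D\mid\mathcal H]=z_{\theta_i}$. Multiply \eqref{eq:odds} by $v(1-v')$ and integrate against $\mu(\dd v,\dd b)\,\mu(\dd v',\dd b')$. The result is
$$z_a(1-z_{a'})\le\lambda(1-z_a)z_{a'},$$
that is, $z_{a'}\ge f_\lambda(z_a)$. With $\zeta:=\sup_az_a$, we get $f_\lambda(\zeta)\le\E[D\mid\mathcal H]\le\zeta$. Conditioning on $\F(\tilde r+\infty\tilde e_i)\subseteq\mathcal H$ gives \eqref{eq:profile}.
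\end{proof}

\begin{thebibliography}{99}
\bibitem{BY} P.~Br\'emaud and M.~Yor. Changes of filtrations and of probability measures. \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 269--295.
\bibitem{BS} D.~B. Brown and J.~E. Smith. Optimal sequential exploration: bandits, clairvoyants, and wildcats. \emph{Oper. Res.} 61 (2013), 644--665.
\bibitem{CO} Y.~Cai and A.~Oikonomou. On simple mechanisms for dependent items. arXiv:2106.10814 (2021).
\bibitem{CW} R.~Cairoli and J.~B. Walsh. Stochastic integrals in the plane. \emph{Acta Math.} 134 (1975), 111--183.
\bibitem{DRS} J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. Ser. B} 84 (2022), 3--37.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9 (2014), 211--407.
\bibitem{EK93} N.~El Karoui and I.~Karatzas. General Gittins index processes in discrete time. \emph{Proc. Natl. Acad. Sci. USA} 90 (1993), 1232--1236.
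\bibitem{EK97} N.~El Karoui and I.~Karatzas. Synchronization and optimality for multi-armed bandit problems in continuous time. \emph{Comput. Appl. Math.} 16 (1997), 117--151.
\bibitem{GT} E.~Gergatsouli and C.~Tzamos. Weitzman's rule for Pandora's box with correlations. arXiv:2301.13534 (2023).
\bibitem{Gittins} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. R. Stat. Soc. Ser. B} 41 (1979), 148--177.
\bibitem{KM} H.~Kaspi and A.~Mandelbaum. Multi-armed bandits in discrete and continuous time. \emph{Ann. Appl. Probab.} 8 (1998), 1270--1290.
\bibitem{LPS} V.~Livanos, K.~Patton and S.~Singla. Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077 (2024).
\bibitem{Mandelbaum} A.~Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. \emph{Probab. Theory Related Fields} 71 (1986), 129--147.
\bibitem{Neveu} J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.
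\bibitem{ST} Z.~Scully and A.~Terenin. The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872 (2025).
\bibitem{VWB} P.~Varaiya, J.~Walrand and C.~Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Trans. Automat. Control} 30 (1985), 426--439.
\bibitem{Vu} L.~Vu, J.~B. Choi, B.~Ravindran and Z.~Fu. The staged Pandora's box: reservation indices for cost-aware staged search. arXiv:2611.02722 (2026).
\bibitem{Wang} C.~Wang. The Gittins index is optimal for dynamic allocation with conditionally independent filtrations. arXiv:2312.09350 (2023).
\bibitem{Weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2 (1992), 1024--1033.
\bibitem{Whittle} P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. R. Stat. Soc. Ser. B} 42 (1980), 143--149.
\end{thebibliography}

\end{document}
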